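# The Price of Few Rounds in Spring-Scale Coin Weighing with Total Weight Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Kazemi, Heidarzadeh and Sprintson studied how to identify the weights of $n$ coins with a spring scale when the weights are nonnegative integers that sum to two. They report about $1.365\log_2 n$ weighings on average for a sequential strategy. We ask how far this can be improved when the weighings are made in a fixed number $r$ of parallel rounds.

For every $r$ we find a sharp threshold $c_r\log_2 n$, where $c_r$ is the value of an explicit finite-dimensional optimization problem. Above the threshold, all but a vanishing fraction of the configurations can be identified in $r$ rounds, and the rest in one more. Below it, only a vanishing fraction can be identified in $r$ rounds. We have $c_1=4/3$ and $c_2\le1.293$.

We then consider strategies that must identify every configuration within $r$ rounds. Letting first $n$ and then $r$ grow, the optimal coefficient of $\log_2 n$ is $c+(\kappa+o(1))/r^2$, with explicit constants. On average, $c\approx1.26401$ and $\kappa\approx1.09$. In the worst case, $c\approx1.26624$ is the known fully adaptive optimum, and $\kappa\approx3.93$.

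## I. Introduction

Suppose that $n$ coins have unknown weights in $\{0,1,2\}$, with total weight $2$. A spring scale reports the total weight of any chosen subset. We wish to identify all weights using few weighings, either on average over a uniformly random configuration or in the worst case. Logarithms are to base two unless indicated otherwise.

Karimi, Kazemi, Heidarzadeh and Sprintson [1] introduced the average-case question. They report about $1.365\log n$ weighings on average for their strategy, which needs $2\log n-1$ in the worst case. The counting bound is about $1.262\log n$. Their strategy waits for each outcome before choosing the next weighing, so it takes $\Theta(\log n)$ rounds. This paper determines how many weighings are needed when only a bounded number of rounds is available.

### A. Related Work and Applications

The problem is essentially that of coding for the two-user binary adder channel with feedback. A strategy with $r$ rounds corresponds to a code whose senders receive feedback only $r-1$ times.

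Without feedback, the sum capacity is $3/2$, and Dueck and Ahlswede proved the strong converse [2], [3]. This accounts for our threshold when $r=1$. If one round must identify every configuration, the optimal coefficient is only known to lie between about $1.738$ and $2$ [4], [5].

With unrestricted feedback, Gaarder and Wolf [6] showed that the capacity increases, and Cover and Leung [7] gave a block Markov scheme. Willems [8], [9] proved that scheme optimal and computed the symmetric capacity $0.79113\approx1/1.26401$. For the worst case, Florin, Ho and Jiang [10] proved that fully adaptive search needs about $1.26624\log n$ weighings. They used Dueck's zero-error characterization [11] and matched a bound of Belokopytov [12]. Exact values for small $n$ are given in [13].

Block Markov schemes are customarily run with blocks of equal length and a last block that carries no new information. With $r$ blocks, this loses a fraction of order $1/r$. Search with few rounds is surveyed by Christen [14]; see also Damaschke [15]. We know of no earlier determination of the threshold for any $r\ge2$, or of the rate at which the adaptive constants are approached.

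### B. Main Contributions

Theorems 1 and 2 establish the sharp threshold $c_r\log n$ for every fixed $r$. Theorems 4 and 5 show that a hard limit of $r$ rounds raises the coefficient of $\log n$ by $(\kappa+o(1))/r^2$ above its limiting value, with the exact $\kappa$ in both settings. Hence no bounded number of rounds attains the limit. Coming within $\varepsilon$ of it takes $(1+o(1))\sqrt{\kappa/\varepsilon}$ rounds as $\varepsilon\to0$. For large $n$, two rounds and a rarely needed third already beat the strategy of [1] on average. Five rounds beat its average on every configuration.

Our strategies use superposition coding as in [7], [11], [12], with different parameters in each round. They come from random coding, and we make no claim about computational efficiency. Theorem 1 combines Willems's conditioning on past inputs [8] with wringing [2], [3] and a change of measure (see [16]). The worst-case lower bound uses a potential whose exponent changes from round to round, together with a stability estimate.

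For a hard limit of $r$ rounds with $r$ fixed, we do not determine the exact coefficient. On average it lies between $c_r$ and $c_{r-1}$ for $r\ge2$.

## II. Setup and Notations

Let $N=\{1,\dots,n\}$. A *configuration* is a multiset $\{a,b\}$ of two coins. As in [1], it is Type-I if $a=b$ and Type-II otherwise. A *round* of $\ell$ weighings assigns a word $x(a)\in\{0,1\}^\ell$ to each coin and reveals $x(a)+x(b)\in\{0,1,2\}^\ell$. The length and the assignment may depend on the outcomes of earlier rounds.

A *strategy* is deterministic and must identify every configuration. Let $T$ and $R$ be the numbers of weighings and rounds it uses on a uniformly random configuration. Let $T_{\rm ave}(n,r)$ and $T_{\max}(n,r)$ be the minima of $\mathbb ET$ and $\max T$ over strategies that always have $R\le r$.

Let $h$ be the binary entropy function. For $\delta\in[0,1/2]$, put $w=2\delta(1-\delta)\in[0,1/2]$ and
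$$A(w)=2h(\delta),\qquad B(w)=A(w)-w,\qquad C(w)=h(w)+1-w .$$
The last formula defines a concave function on all of $[0,1]$.

A *plan* is a list $(\lambda_j,\delta_j)_{j=1}^r$ with $\lambda_j\ge0$ and $\delta_j\in[0,1/2]$. With $w_j=2\delta_j(1-\delta_j)$, define
$$D_j=\sum_{i<j}\lambda_iA(w_i)+\lambda_jB(w_j)+\sum_{i>j}\lambda_iC(w_i),$$
$$c_r=\min\Big\{\sum_{j}\lambda_j:\ D_j\ge2\ \text{ for all }1\le j\le r\Big\}.\tag{1}$$

The two settings share their notation through a pair of functions $\gamma$ and $g$, given in Table I, where $\alpha=2+\sqrt3$. In each setting, $g$ has a single zero $\delta_*$ in $[0.22,0.5]$, and $g'(\delta_*)>0$. Put $\gamma_*=\gamma(\delta_*)$ and $c=1/h(\delta_*)$. Define $\theta_*$ and $\beta$ by the expansion near $\delta_*$
$$2h(\delta)=\frac2c+\theta_*\,g(\delta)-\frac\beta2\,g(\delta)^2+O(|g(\delta)|^3),\tag{2}$$
and set
$$\kappa=\beta(\pi c\gamma_*)^2 .$$

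**Table I.** The two settings, with rounded numerical values.

| | Average case | Worst case |
|---|---|---|
| $\gamma(\delta)$ | $w$ | $2\delta$ |
| $g(\delta)$ | $A(w)-C(w)$ | $1-(1-2\delta)\log\alpha$ |
| $\delta_*$ | 0.23766 | 0.23684 |
| $c$ | 1.26401 | 1.26624 |
| $\theta_*$ | 0.946 | 0.888 |
| $\beta$ | 0.527 | 1.106 |
| $\kappa$ | 1.09 | 3.93 |

In the average case,
$$\theta_*=\frac{A'}{A'-C'},\qquad \beta=-\frac{(1-\theta_*)A''+\theta_*C''}{(A'-C')^2},$$
with derivatives taken at $w=\gamma_*$. In the worst case, $\alpha^{\theta_*}=(1-\delta_*)/\delta_*$ and $\beta=2/(((\log\alpha)^2-1)\ln2)$. In both cases $0<\theta_*<1$ and $\beta>0$. We add the subscript "ave" or "max" when the setting needs to be named.

The *residue* of a plan is
$$m=\max_{1\le j\le r}\Big(\lambda_j\gamma(\delta_j)+\sum_{i>j}\lambda_ig(\delta_i)\Big).$$
In the average case, $\min_jD_j=\sum_i2\lambda_ih(\delta_i)-m$.

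The proofs of all lemmas are in the appendix. The bound involving $A$ in the next lemma is essentially due to Willems [9].

**Lemma 1.** The functions $A$ and $B$ are increasing and strictly concave on $[0,1/2]$. Let $X,X'$ be bits, and put $w=\Pr(X+X'=1)$ and $\hat w=\min(w,1/2)$. Then $H(X+X')\le C(w)\le C(\hat w)$. If $X$ and $X'$ are independent, then also $H(X,X')\le A(\hat w)$ and $H(X+X')\le B(\hat w)$.

In particular, $B\le C$ on $[0,1/2]$, and $c_1=2/B(1/2)=4/3$.

**Theorem 1.** Fix $r\ge1$ and $\varepsilon>0$. Uniformly over all strategies,
$$\Pr\big(R\le r,\ T\le(c_r-\varepsilon)\log n\big)\to0\qquad(n\to\infty).$$
Consequently, $T_{\rm ave}(n,r)\ge(c_r-o(1))\log n$.

*Proof.* Draw $a$ and $b$ independently and uniformly from $N$. This changes the law of the configuration by $O(1/n)$ in total variation. If the theorem fails, there is a constant $K>0$ such that, for infinitely many $n$, the event has probability at least $2^{-K}$ under some strategy. Condition on that event throughout. Then
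$$H(a,b)\ge2\log n-K,\qquad I(a;b)\le K .$$

Let $L_j$ be the length of round $j$, with $L_j=0$ if the strategy has stopped. Let $X_j,X'_j$ be the words of $a,b$ in that round, padded with zeros to length $\lceil c_r\log n\rceil$. Put $Y_j=X_j+X'_j$ and $U_j=(X_i,X'_i)_{i<j}$.

The outcomes determine $\{a,b\}$, and $U_j$ determines $Y_1,\dots,Y_{j-1}$. Hence, for each $j$,
$$2\log n-K-1\le\sum_{i<j}H(X_i,X_i'\mid U_i)+H(Y_j\mid U_j)+\sum_{i>j}H(Y_i\mid Y_1,\dots,Y_{i-1}).\tag{3}$$

If $X$ is a function of $(a,V)$ and $X'$ is a function of $(b,V)$, the chain rule gives
$$I(a;b\mid V)\ge I(X;X'\mid V)+I(a;b\mid V,X,X').\tag{4}$$
By induction, $I(a;b\mid U_j)\le K$.

Put $k=\lceil\sqrt{\log n}\rceil$ and start from $V=U_j$. While some coordinate $t$ has $I(X_{jt};X'_{jt}\mid V)>K/k$, append $(X_{jt},X'_{jt})$ to $V$. By (4), this stops within $k$ steps. Call the result $V_j$, so that $H(V_j\mid U_j)\le2k$.

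By Pinsker's inequality, the law of $(X_{jt},X'_{jt})$ given $V_j$ is at expected distance $o(1)$ from the product of its marginals, uniformly in $t$. Put $W_t=\Pr(Y_{jt}=1\mid V_j)$. Lemma 1 and uniform continuity give
$$H(X_{jt},X'_{jt}\mid V_j)\le\mathbb EA(\hat W_t)+o(1),\qquad H(Y_{jt}\mid V_j)\le\mathbb EB(\hat W_t)+o(1).$$
The terms inside the expectations vanish when $t>L_j$.

Let $\lambda_j=\mathbb EL_j/\log n$. Let $\bar w_j$ be the expected number of ones in $Y_j$ divided by $\mathbb EL_j$ (zero if $\mathbb EL_j=0$), and let $w_j=\min(\bar w_j,1/2)$. The functions $A(\hat w)$, $B(\hat w)$ and $C(w)$ are concave on $[0,1]$. Summing over $t$ and applying Jensen's inequality gives
$$\begin{aligned}
H(X_j,X'_j\mid U_j)&\le(\lambda_jA(w_j)+o(1))\log n,\\
H(Y_j\mid U_j)&\le(\lambda_jB(w_j)+o(1))\log n,\\
H(Y_j\mid Y_1,\dots,Y_{j-1})&\le\textstyle\sum_tH(Y_{jt}\mid L_j)\le\lambda_jC(w_j)\log n .
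\end{aligned}$$
By (3), this plan has $D_j\ge2-o(1)$ for all $j$, while $\sum_j\lambda_j\le c_r-\varepsilon$. Rescaling the $\lambda_j$ contradicts (1). ∎

## III. Proposed Weighing Strategy

At any stage, a *class* is a maximal nonempty set of coins that have received identical words in all rounds so far. An unordered pair of classes, possibly equal, is *live* if their words add up to the observed outcomes. A configuration is consistent with the outcomes exactly when its classes form a live pair.

The outcomes and one class determine the partner class, so each class belongs to at most one live pair. Initially, $\{N,N\}$ is the only live pair. Coins outside live pairs receive the zero word.

Given a plan, round $j$ has length $\ell_j=\lceil\lambda_j\log n\rceil$. It applies $\Pi_0(\ell_j,\delta_j)$ in the average-case setting and $\Pi_1(\ell_j,\delta_j)$ in the worst-case setting. If several configurations remain after round $r$, the strategy applies $\Pi_2$.

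### A. Procedure $\Pi_0$

In $\Pi_0(\ell,\delta)$, each live pair draws a uniform *center* $\sigma\in\{0,1\}^\ell$. Each coin $a$ in its classes draws a word $z(a)$ of independent Bernoulli$(\delta)$ bits and receives $\sigma\oplus z(a)$. All draws are independent. They will be fixed at the end of the analysis.

### B. Procedure $\Pi_1$

In $\Pi_1(\ell,\delta)$, each live pair has a center $\sigma$, chosen according to Lemma 2 below. Each of its classes is spread as evenly as possible over the words at Hamming distance $\lfloor\delta\ell\rfloor$ from $\sigma$.

### C. Procedure $\Pi_2$

This procedure separates the $M\ge2$ remaining configurations in a single shortest round. A uniformly random subset gives two distinct configurations the same weight with probability at most $1/2$. By a union bound, $\lceil2\log M\rceil$ weighings suffice.

If all classes in live pairs are single coins, then $\lceil\log_3M\rceil$ weighings suffice. Indeed, a class paired with itself would be the only live pair. The remaining configurations are therefore disjoint pairs of distinct coins, and each can be assigned its own ternary outcome.

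**Example 1.** Take $r=2$, $(\delta_1,\delta_2)=(1/2,1/4)$ and $(\lambda_1,\lambda_2)=(0.516,0.777)$. The first round weighs uniformly random subsets. In the second, each coin copies the center of its pair and flips each bit with probability $1/4$. Since $B(3/8)>1.2475$ and $C(3/8)>1.5794$, we have
$$D_1=\tfrac32\lambda_1+\lambda_2C(3/8)>2,\qquad D_2=2\lambda_1+\lambda_2B(3/8)>2 .$$
Thus $c_2\le1.293$.

## IV. Analysis of the Proposed Strategy

### A. Average-Case Setting

**Theorem 2.** Fix $r\ge1$ and $\varepsilon>0$. There are strategies that always have $R\le r+1$ and $T=O(\log n)$, and for which
$$\Pr\big(R\le r,\ T\le(c_r+\varepsilon)\log n\big)\to1\qquad(n\to\infty).$$
Consequently, $T_{\rm ave}(n,r+1)\le(c_r+o(1))\log n$.

*Proof.* By continuity, there is a plan with all $\lambda_j,\delta_j>0$, with $\min_jD_j>2$, and with $\sum_j\lambda_j<c_r+\varepsilon$. Type-I configurations form a vanishing fraction, so fix a Type-II configuration $\{a,b\}$.

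Call round $i$ *typical* if the weights of $z(a)$, $z(b)$ and $z(a)\oplus z(b)$ are within $\ell_i^{2/3}$ of their means. All rounds are typical with probability $1-o(1)$. Condition on the past and on the center and words of $a,b$ in a typical round $i$. For coins other than $a$ and $b$, the following hold.

1. A coin in the class of $a$ receives the word of $a$ with probability $n^{-\lambda_ih(\delta_i)+o(1)}$. The same holds for $b$, and these events are independent for distinct coins.
2. Two distinct coins using the center of $\{a,b\}$ reproduce the outcome with probability $n^{-\lambda_iB(w_i)+o(1)}$. Indeed, their $z$-words must have sum $z(a)+z(b)$, and each coordinate of that sum has law $((1-\delta_i)^2,w_i,\delta_i^2)$.
3. Two distinct coins using the center of another live pair reproduce the outcome with probability $n^{-\lambda_iC(w_i)+o(1)}$. Indeed, the coordinates of their sum are independent with law $(\frac{1-w_i}2,w_i,\frac{1-w_i}2)$.

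We bound the probability that all rounds are typical and some rival configuration survives.

For large $n$, a typical outcome contains a $1$, which eliminates all Type-I rivals.

A Type-II rival that shares one coin with $\{a,b\}$ survives only if its other coin copies the missing coin in every round. The total probability for these rivals is at most $2n\cdot n^{-\sum_i\lambda_ih(\delta_i)+o(1)}$. This is $o(1)$ because $2\sum_i\lambda_ih(\delta_i)\ge D_r>2$.

Finally, let a surviving rival $\{a',b'\}$ be disjoint from $\{a,b\}$. Let $j\le r$ be the last round at whose start the two configurations have the same live pair. Name the coins so that, at that time, $a'$ is in the class of $a$ and $b'$ is in the class of $b$. Apply item 1 twice in each round before $j$, item 2 in round $j$, and item 3 afterwards. For given $a',b',j$, the probability is at most $n^{-D_j+o(1)}$. The sum over the at most $rn^2$ choices is $o(1)$.

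By averaging, some fixed choice of all the draws identifies a $1-o(1)$ fraction of the configurations in $r$ rounds. Procedure $\Pi_2$ handles the rest with $O(\log n)$ further weighings. ∎

### B. Worst-Case Setting

**Lemma 2.** Suppose there are $M$ live pairs. The centers in $\Pi_1(\ell,\delta)$ can be chosen so that every outcome leaves at most $2M2^{\ell g(\delta)}+2\ell\,2^{\ell\gamma(\delta)}$ live pairs.

**Theorem 3.** If a fixed plan of $r$ rounds has $\sum_j\lambda_jh(\delta_j)>1$ and worst-case residue $m$, then
$$T_{\max}(n,r+1)\le\Big(\sum_j\lambda_j+\frac m{\log3}+o(1)\Big)\log n .$$

*Proof.* Round $j$ divides class sizes by $\binom{\ell_j}{\lfloor\delta_j\ell_j\rfloor}=n^{\lambda_jh(\delta_j)-o(1)}$, rounding up. Hence, for large $n$, all classes in live pairs are single coins after round $r$.

Iterating Lemma 2 from $M=1$ leaves at most $n^{\sum_i\lambda_ig(\delta_i)+o(1)}+n^{m+o(1)}$ live pairs. Since $g\le\gamma$, this is at most $n^{m+o(1)}$. Now apply $\Pi_2$. ∎

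## V. Optimal Use of Many Rounds

Lemma 2 suggests the source of the $1/r^2$ term. A long round creates a long list of live pairs, and the list must eventually be removed. By (2), making the list grow or shrink has a quadratic cost. The best compromise lets the round lengths follow a squared sine, and the matching multipliers follow a tangent. This is the pair of functions from the classical proof of Wirtinger's inequality. The next two lemmas hold in either setting.

**Lemma 3.** As $r\to\infty$, there are plans of $r$ rounds with
$$\sum_j\lambda_jh(\delta_j)=1,\qquad\sum_j\lambda_j=c+\frac{\kappa+o(1)}{r^2},\qquad0\le m=o(r^{-2}).$$

**Lemma 4.** Fix $\xi\in(0,1)$, put $\omega=(1-\xi)\pi/r$, and define
$$\theta_j=\theta_*+2\beta\gamma_*\omega\tan\big(\omega(j-r/2)\big),\qquad0\le j\le r .$$
Then $\theta_j-\theta_*=O(1/r)$ and $0<\theta_j-\theta_{j-1}=O(r^{-2})$. Moreover, for $\theta\in\{\theta_{j-1},\theta_j\}$,
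$$\frac{(\theta-\theta_*)^2}{2\beta}-\gamma_*(\theta_j-\theta_{j-1})=-2\beta\gamma_*^2\omega^2+O(r^{-3}).$$
The implied constants depend only on $\xi$.

We will also use the expansion
$$\frac{2}{2/c-2\beta\gamma_*^2\omega^2+O(r^{-3})}=c+\frac{(1-\xi)^2\kappa}{r^2}+O(r^{-3}).\tag{5}$$

### A. Average-Case Setting

**Theorem 4.** As $r\to\infty$,
$$c_r=c_{\rm ave}+\frac{\kappa_{\rm ave}+o(1)}{r^2}.$$
The same expansion holds for both $\liminf_nT_{\rm ave}(n,r)/\log n$ and $\limsup_nT_{\rm ave}(n,r)/\log n$.

*Proof.* The plan of Lemma 3 has $\min_jD_j=2-m$. Multiplying its lengths by $2/(2-m)$ gives the upper bound on $c_r$.

For the lower bound, take any plan that is feasible in (1). Put $D_0=\sum_i\lambda_iC(w_i)$ and $D_{r+1}=\sum_i\lambda_iA(w_i)$. Then $D_0\ge D_1\ge2$ and $D_{r+1}\ge D_r\ge2$.

For large $r$, the multipliers of Lemma 4 lie in $(0,1)$. Average $D_0,\dots,D_{r+1}$ with the weights $\theta_0,\ \theta_1-\theta_0,\ \dots,\ \theta_r-\theta_{r-1},\ 1-\theta_r$. This gives
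$$2\le\sum_j\lambda_j\big[(1-\theta_{j-1})A(w_j)+\theta_{j-1}C(w_j)-(\theta_j-\theta_{j-1})w_j\big].\tag{6}$$

The function $(1-\theta)A(w)+\theta C(w)-uw$ is strictly concave in $w$. At $(\theta,u)=(\theta_*,0)$, it has a nondegenerate maximum at $w=\gamma_*$, where $g=0$. If $\theta-\theta_*=O(1/r)$ and $u=O(r^{-2})$, its maximizer therefore has $g=O(1/r)$. By (2), its maximum is
$$\frac2c+\frac{(\theta-\theta_*)^2}{2\beta}-\gamma_*u+O(r^{-3}).$$
By Lemma 4, each bracket in (6) is at most $2/c-2\beta\gamma_*^2\omega^2+O(r^{-3})$. Apply (5), then let $r\to\infty$ and $\xi\to0$.

Finally, Theorems 1 and 2 place both limits between $c_r$ and $c_{r-1}$. ∎

### B. Worst-Case Setting

For $\theta\in(0,1)$, put $\rho=1/\theta$ and
$$F(\theta)=\max_\delta\,[2h(\delta)-\theta g(\delta)]=\log(\alpha^\theta+2+\alpha^{-\theta})-\theta .$$
The maximum is attained at $\delta_\theta=1/(1+\alpha^\theta)$, and $\delta_{\theta_*}=\delta_*$. By (2),
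$$F(\theta)=\frac2c+\frac{(\theta-\theta_*)^2}{2\beta}+O(|\theta-\theta_*|^3).\tag{7}$$

Put $x_\theta=\frac\theta2\ln\alpha$. Let $\nu$ be the distribution on $\{0,1,2\}$ with
$$\nu_0=\nu_2,\qquad\frac{\nu_1}{\nu_0}=\frac{\sinh((2\rho-1)x_\theta)}{\sinh x_\theta}>1 .$$
For $f:\{0,1\}\to[0,\infty)$, write $\|f\|=(f(0)^\theta+f(1)^\theta)^{\rho}$.

**Lemma 5.** For nonzero $f,f':\{0,1\}\to[0,\infty)$,
$$\sum_{i,i'}\nu_{i+i'}f(i)f'(i')\ge2^{-\rho F(\theta)}\|f\|\,\|f'\| .$$
Equality holds only if $f^\theta$ and $(f')^\theta$ are both proportional to $(1-\delta_\theta,\delta_\theta)$ or both proportional to $(\delta_\theta,1-\delta_\theta)$.

For distributions $P,Q$ on $\{0,1\}^\ell$, define
$$Z(y)=\sum_{x+x'=y}\big(P(x)Q(x')\big)^\rho,\qquad\bar Z=\sum_yZ(y)\prod_{t=1}^\ell\nu_{y_t},\qquad Z^+=\max_yZ(y).$$
Define the *excess* $\Delta$ by $\log\bar Z=\ell(\Delta-\rho F(\theta))$.

Part (a) of the next lemma is enough to recover the converse of [10]. Part (b) captures the cost of making many weighings in one round.

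**Lemma 6.**

(a) The excess satisfies $\Delta\ge0$.

(b) For every $\varepsilon>0$ there is $\Delta_0>0$, independent of $\ell,P,Q$, such that $\Delta\le\Delta_0$ and $|\theta-\theta_*|\le\Delta_0$ imply
$$\log Z^+\ge\ell\big(\gamma_*-\varepsilon-\rho F(\theta)\big).$$

Now fix disjoint sets $N_1,N_2$ of $\lfloor n/2\rfloor$ coins, and consider only configurations with one coin in each. After any history, the consistent configurations form a disjoint union of nonempty rectangles $K_u\times K'_u$. Here $K_u$ is the part of a class that lies in $N_1$, and $K'_u$ is the part of its partner that lies in $N_2$. With $s_u=|K_u||K'_u|$, define the potential
$$\Phi_\theta=\Big(\sum_us_u^{1/\theta}\Big)^\theta .$$

**Lemma 7.** For every $\varepsilon>0$ there is $\zeta>0$ with the following property. Suppose that $\theta_*-\zeta\le\theta^-\le\theta\le\theta_*+\zeta$. After any history, every round of $\ell$ weighings has a possible outcome for which
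$$\log\Phi_\theta(\text{after})\ge\log\Phi_{\theta^-}(\text{before})-\ell\big[F(\theta)-(\gamma_*-\varepsilon)(\theta-\theta^-)\big].$$

**Theorem 5.** As $r\to\infty$, both $\liminf_nT_{\max}(n,r)/\log n$ and $\limsup_nT_{\max}(n,r)/\log n$ equal
$$c_{\max}+\frac{\kappa_{\max}+o(1)}{r^2}.$$

*Proof.* For the upper bound, take the plan of Lemma 3 with $r-1$ rounds. Multiply its lengths by $1+r^{-3}$ and apply Theorem 3.

For the lower bound, fix $\xi$ and $\varepsilon$. Take $r$ so large that all multipliers of Lemma 4 are within $\zeta$ of $\theta_*$. In round $j$, let an adversary answer according to Lemma 7, with $(\theta^-,\theta)=(\theta_{j-1},\theta_j)$.

For every exponent, the logarithm of the potential is $2\log\lfloor n/2\rfloor$ at the start and $0$ once the configuration is identified. By (7) and Lemma 4, its decrease per weighing is at most
$$\frac2c-2\beta\gamma_*^2\omega^2+O(\varepsilon r^{-2})+O(r^{-3}),$$
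with constants depending only on $\xi$. As in (5), it follows that
$$T_{\max}(n,r)\ge\Big(c+\frac{(1-\xi)^2\kappa-O(\varepsilon)}{r^2}-O(r^{-3})\Big)\log\lfloor n/2\rfloor .$$
Let $n\to\infty$, $r\to\infty$, $\varepsilon\to0$ and $\xi\to0$, in that order. ∎

## VI. Comparison Results

A direct count shows that the strategy of [1] is slightly better than reported there. Its main loop acts on two sets, each containing one coin of weight one, whose sizes stay within a factor of two of each other. While both sets have at least four coins, a pass through the loop has three possible results:

- With probability $1/2$, one weighing divides the product of the sizes by $4$.
- With probability $1/4$, two weighings divide it by $4$.
- With probability $1/4$, two weighings divide it by $8$.

A pass thus gains $9/4$ bits for $3/2$ weighings on average, and Wald's identity gives $\frac43\log n+O(1)$ weighings. The coefficient equals $c_1$. To first order, that sequential strategy therefore ties with a single round of random weighings followed by a rarely needed second round.

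Table II lists explicit plans that do better. The first three rows follow from (1) and Theorem 2. The last follows from Theorem 3, since its plan has $\sum_j\lambda_jh(\delta_j)>1.0003$ and $m<0.1911$.

**Table II.** Upper bounds on the coefficient of $\log n$.

| Setting | Rounds | $(\delta_j)$ | $(\lambda_j)$ | Coefficient |
|---|---|---|---|---|
| Average | 1, rarely 2 | 0.5 | 4/3 | 4/3 |
| Average | 2, rarely 3 | 0.5, 0.25 | 0.516, 0.777 | 1.293 |
| Average | 3, rarely 4 | 0.5, 0.27, 0.24 | 0.273, 0.479, 0.530 | 1.282 |
| Worst case | 5 | 0.41, 0.305, 0.26, 0.23 | 0.118, 0.274, 0.387, 0.414 | 1.314 |

Theorems 4 and 5 are asymptotic in $r$, and their expansions should not be used as estimates for these small values.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** The series
$$h\Big(\frac{1-s}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}$$
gives
$$A(w)=2-\frac2{\ln2}\sum_{k\ge1}\frac{(1-2w)^k}{2k(2k-1)} .$$
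Thus $A''<0$ and $A'\ge2/\ln2>1$, which proves the first assertion.

For fixed $w$, the entropy of $X+X'$ is largest when the values $0$ and $2$ are equally likely, and it then equals $C(w)$. Also, $C$ decreases on $[1/3,1]$, so $C(w)\le C(\hat w)$.

Now let the bits be independent, with means $(1-s)/2$ and $(1-t)/2$. Then $st=1-2w$. If $w>1/2$, the claims follow from $A(1/2)=2$ and $B(1/2)=C(1/2)$.

If $w\le1/2$, then $s^{2k}+t^{2k}\ge2(1-2w)^k$, so $H(X,X')\le A(w)$. For fixed $w$, the entropy of the sum is a decreasing function of
$$|\Pr(X+X'=0)-\Pr(X+X'=2)|=\frac{|s+t|}2\ge\sqrt{1-2w}.$$
Equality holds when $s=t$, and the entropy is then $B(w)$. ∎

**Proof of Lemma 2.** Put $k=\lfloor\delta\ell\rfloor$. Let $S(y,\sigma)$ count the ordered pairs $(x,x')$ with $x+x'=y$ and both words at distance $k$ from $\sigma$. If the centers are $\sigma_u$, the outcome $y$ leaves at most $\sum_uS(y,\sigma_u)$ live pairs.

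If $S(y,\sigma)>0$, then $y$ has at most $2k$ ones. Hence $S(y,\sigma)\le2^{2k}\le2^{\ell\gamma(\delta)}$.

With $d$ denoting Hamming distance, we also have
$$S(y,\sigma)\le\alpha^{2k}\sum_{x+x'=y}\alpha^{-d(x,\sigma)-d(x',\sigma)} .$$
The sum factors over coordinates. A coordinate with $y_t=1$ contributes $2/\alpha$. For uniform $\sigma$, any other coordinate contributes $(1+\alpha^{-2})/2$ on average. This also equals $2/\alpha$, because $\alpha+1/\alpha=4$. Therefore
$$\mathbb ES(y,\sigma)\le\alpha^{2k}(2/\alpha)^\ell\le2^{\ell g(\delta)} .$$

Choose the centers independently and uniformly. Then $\Sigma=2^{-\ell\gamma(\delta)}\sum_uS(y,\sigma_u)$ is a sum of independent $[0,1]$-valued variables, with mean at most $\mu=M2^{\ell(g(\delta)-\gamma(\delta))}$. So $\mathbb E2^\Sigma\le e^\mu$, and Markov's inequality gives $\Pr(\Sigma>2\mu+2\ell)\le4^{-\ell}$. A union bound over the $3^\ell$ outcomes completes the proof. ∎

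**Proof of Lemma 3.** Put $J=\lceil r^{1/4}\rceil$ and $\omega=\pi/(r+2J)$. For $0\le j\le r$, let $v_j=\sin^2(\omega(j+J))$. Then $v_0=v_r=O(r^{-3/2})$, and $v_{j-1}/v_j=1+O(1/J)$ uniformly in $j$.

The function $g/\gamma$ has a simple zero at $\delta_*$. For large $r$, we can therefore choose $\delta_j=\delta_*+O(1/J)$ with $g(\delta_j)/\gamma(\delta_j)=1-v_{j-1}/v_j$. Set $\lambda_j=v_j/\gamma(\delta_j)$, so that
$$\lambda_j\gamma(\delta_j)=v_j,\qquad\lambda_jg(\delta_j)=v_j-v_{j-1}.$$
Telescoping gives $m=v_r$ and $\sum_j\lambda_jg(\delta_j)=0$. Moreover,
$$\sum_j\lambda_j=(1+o(1))\frac r{2\gamma_*},$$
$$\sum_j\lambda_jg(\delta_j)^2=(4+o(1))\gamma_*\sum_j\big(\sqrt{v_j}-\sqrt{v_{j-1}}\big)^2=(2+o(1))\gamma_*r\omega^2 .$$
By (2),
$$\frac{\sum_j2\lambda_jh(\delta_j)}{\sum_j\lambda_j}=\frac2c-(2+o(1))\frac{\beta\gamma_*^2\pi^2}{r^2}.$$
Divide all lengths by $\sum_j\lambda_jh(\delta_j)=\Theta(r)$. The total length becomes $c+(\kappa+o(1))/r^2$, and the residue becomes $O(r^{-5/2})$. ∎

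**Proof of Lemma 4.** The argument of the tangent is at most $(1-\xi)\pi/2$ in absolute value. On that range, the tangent and its first two derivatives are bounded in terms of $\xi$.

Let $\tau$ be the value of the tangent at index $j$ or $j-1$, according to the choice of $\theta$. Then
$$\frac{(\theta-\theta_*)^2}{2\beta}=2\beta\gamma_*^2\omega^2\tau^2,\qquad\theta_j-\theta_{j-1}=2\beta\gamma_*\omega^2(1+\tau^2)+O(r^{-3}).$$
All the claims follow. ∎

**Proof of Lemma 5.** Denote the left side by $\langle f,f'\rangle$. We have the identity
$$\langle f,f'\rangle^2-\langle f,f\rangle\langle f',f'\rangle=(\nu_1^2-\nu_0^2)\big(f(0)f'(1)-f(1)f'(0)\big)^2 .$$
The right side is nonnegative, and it vanishes only for proportional $f,f'$. It therefore suffices to treat $f=f'$.

Up to scaling, $f=(e^{\rho x},e^{-\rho x})$, where the limits $x\to\pm\infty$ cover the vectors with a zero entry. Then
$$\frac{\langle f,f\rangle}{\|f\|^2}=\frac{2(\nu_0\cosh2\rho x+\nu_1)}{(2\cosh x)^{2\rho}} .$$
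This function is even. For $x>0$, its derivative has the sign of
$$\nu_0\sinh((2\rho-1)x)-\nu_1\sinh x .$$
Since $\rho>1$, the ratio $\sinh((2\rho-1)x)/\sinh x$ is strictly increasing for $x>0$. Hence the only minimizers are $x=\pm x_\theta$.

At these points, $\cosh2\rho x=\cosh(\ln\alpha)=2$. Using $2\nu_0+\nu_1=1$, the minimum equals $2(\alpha^\theta+2+\alpha^{-\theta})^{-\rho}=2^{-\rho F(\theta)}$. The two entries of $f^\theta$ have ratio $\alpha^{\pm\theta}$ there, as claimed. ∎

**Proof of Lemma 6.** We repeatedly use Gibbs' inequality: for $G\ge0$ and a random variable $X$,
$$\log\sum_xG(x)\ge H(X)+\mathbb E\log G(X),$$
with equality only when the law of $X$ is proportional to $G$.

*Step 1: one coordinate.* Given $p,q\in[0,1]$, let $\mu=\mu_{p,q}$ be the law of a pair of bits $(X,X')$ with means $p,q$ that satisfies
$$\nu_1^2\mu_{00}\mu_{11}=\nu_0^2\mu_{01}\mu_{10}.$$
This coupling also appears in [10, Proposition 11]. As $\mu_{11}$ runs through its admissible interval, the left side increases from $0$ and the right side decreases to $0$. So $\mu$ exists and is unique, and hence it is continuous in $(p,q,\theta)$.

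Put $\chi=1-\nu_0^2/\nu_1^2$. Since $\mu_{01}\le\sqrt{(1-p)q}$ and $\mu_{10}\le\sqrt{p(1-q)}$,
$$|\operatorname{Cov}(X,X')|=\chi\mu_{01}\mu_{10}\le\chi\sqrt{p(1-p)q(1-q)} .\tag{8}$$

Define the continuous function
$$\phi_\theta(p,q)=H(\mu)+\mathbb E\log\nu_{X+X'}-\rho h(p)-\rho h(q)+\rho F(\theta).$$
The matrix $(\mu_{ii'}/\nu_{i+i'})$ has rank one, so $\mu_{ii'}=\nu_{i+i'}f(i)f'(i')$ for some nonnegative $f,f'$. Consequently,
$$H(\mu)+\mathbb E\log\nu_{X+X'}=-\mathbb E\log f(X)-\mathbb E\log f'(X').$$
Gibbs' inequality gives $\log\|f\|\ge\rho h(p)+\mathbb E\log f(X)$, and similarly for $f'$. Since $\langle f,f'\rangle=1$, Lemma 5 yields
$$\phi_\theta(p,q)\ge\rho F(\theta)-\log\|f\|-\log\|f'\|\ge0 .$$
By the equality conditions, $\phi_\theta(p,q)=0$ is possible only when $p=q\in\{\delta_\theta,1-\delta_\theta\}$.

*Step 2: proof of (a).* Generate words $X,X'$ one coordinate at a time. Let $p_t$ be the probability under $P$ that coordinate $t$ is $1$, given the prefix $X_1,\dots,X_{t-1}$. Define $q_t$ in the same way from $Q$ and $X'$. Given both prefixes, draw $(X_t,X'_t)$ from $\mu_{p_t,q_t}$.

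Then $X\sim P$ and $X'\sim Q$. Gibbs' inequality and the chain rule give
$$\log\bar Z\ge H(X,X')+\sum_t\mathbb E\log\nu_{X_t+X'_t}-\rho H(P)-\rho H(Q)=\sum_t\mathbb E\phi_\theta(p_t,q_t)-\ell\rho F(\theta).$$
Thus
$$\Delta\ge\frac1\ell\sum_t\mathbb E\phi_\theta(p_t,q_t)\ge0 .\tag{9}$$

*Step 3: a small excess makes the biases nearly deterministic.* To prove (b), consider any sequence of instances with $\Delta\to0$ and $\theta\to\theta_*$, where $\ell$ is arbitrary. It suffices to show that $\ell^{-1}\log Z^+\ge\gamma_*-\rho F(\theta)-o(1)$ along the sequence.

By (9) and compactness, the expected distance from $(p_t,q_t)$ to the set $\{(\delta_*,\delta_*),(1-\delta_*,1-\delta_*)\}$, averaged over $t$, tends to zero.

We next use a sequential form of the tensorization of maximal correlation [17]. Any real functions $G(X)$ and $G'(X')$ have martingale expansions
$$G-\mathbb EG=\sum_su_s(X_s-p_s),\qquad G'-\mathbb EG'=\sum_su'_s(X'_s-q_s),$$
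where $u_s$ and $u'_s$ depend on the respective prefixes. All summands are also martingale differences for the joint filtration. By (8),
$$\operatorname{Cov}(G,G')\le\frac\chi2\sum_s\mathbb E\big[u_s^2p_s(1-p_s)+(u_s')^2q_s(1-q_s)\big]=\frac\chi2(\operatorname{Var}G+\operatorname{Var}G').$$
Taking $G=p_t$ and $G'=q_t$ gives
$$(1-\chi)(\operatorname{Var}p_t+\operatorname{Var}q_t)\le\mathbb E(p_t-q_t)^2 .$$
The factor $1-\chi$ stays bounded away from zero, so the variances tend to zero on average over $t$.

Let $d_t$ be an element of $\{\delta_*,1-\delta_*\}$ nearest to $\mathbb Ep_t$. The numbers $d_t$ are deterministic, and
$$\frac1\ell\sum_t\big(\mathbb E|p_t-d_t|+\mathbb E|q_t-d_t|\big)\to0 .\tag{10}$$
This statement involves only the separate laws $P$ and $Q$, so it holds under every coupling.

*Step 4: a second coupling.* Generate $X\sim P$ and $X'\sim Q$ sequentially again. This time use, at each step, the coupling in which $(1,1)$ has probability $\max(0,p_t+q_t-1)$. It is continuous in $(p_t,q_t)$.

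At $(d_t,d_t)$, this coupling gives probability $\delta_*$ to each of $(0,1)$ and $(1,0)$, and the remaining probability to a single point. With $Y=X+X'$, (10) and uniform continuity imply
$$H(X,X')=\ell\big(h(2\delta_*)+2\delta_*+o(1)\big),\qquad H(Y)\le\sum_tH(Y_t)=\ell\big(h(2\delta_*)+o(1)\big).$$
They also imply that $H(P)$ and $H(Q)$ both equal $\ell(h(\delta_*)+o(1))$.

Apply Gibbs' inequality conditionally on $Y$ to obtain
$$\log Z^+\ge\mathbb E\log Z(Y)\ge H(X,X'\mid Y)-\rho H(P)-\rho H(Q)\ge\ell\big(2\delta_*-2\rho h(\delta_*)-o(1)\big).$$
Since $\gamma_*=2\delta_*$ and $F(\theta)\to2h(\delta_*)$, part (b) follows. ∎

**Proof of Lemma 7.** Take $\Delta_0$ from Lemma 6, and put $\eta=\theta/\theta^--1\ge0$. Choose $\zeta\le\Delta_0$ so small that the exponents lie in $(0,1)$ and $\eta\gamma_*\le\Delta_0$.

We claim that, for all $P$ and $Q$,
$$\log\big(\bar Z\,(Z^+)^\eta\big)\ge\ell\big[\eta(\gamma_*-\varepsilon)-(1+\eta)\rho F(\theta)\big].\tag{11}$$
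If $\Delta\le\Delta_0$, this follows from parts (a) and (b) of Lemma 6. If $\Delta>\Delta_0$, it follows from $Z^+\ge\bar Z$ and $\Delta_0\ge\eta\gamma_*$.

Let $P_u$ and $Q_u$ be the laws of the words given to uniformly random coins of $K_u$ and $K'_u$. Define $Z_u,\bar Z_u,Z_u^+$ from them. After outcome $y$, rectangle $u$ is replaced by rectangles of areas $s_uP_u(x)Q_u(x')$ with $x+x'=y$. Hence
$$\Phi_\theta(\text{after})^\rho=\sum_us_u^\rho Z_u(y).$$
Choose $y$ to maximize this sum, and call the maximum $\Psi$. Since $\Psi>0$, the outcome $y$ is possible.

Averaging over outcomes gives $\Psi\ge\sum_us_u^\rho\bar Z_u$. Keeping a single rectangle gives $\Psi\ge s_u^\rho Z_u^+$ for every $u$. Therefore
$$\Psi^{1+\eta}\ge\sum_us_u^{\rho(1+\eta)}\,\bar Z_u\,(Z_u^+)^\eta .$$
Apply (11) to each term and raise both sides to the power $\theta^-$. The identities $\rho(1+\eta)=1/\theta^-$, $\theta^-(1+\eta)=\theta$ and $\theta^-\eta=\theta-\theta^-$ give the lemma. ∎
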